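# One Data Set Determines the Replication Profile and False Discovery Proportion of a Black-Box Variable Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract:** Subsampling estimates the probability that a variable is ranked near the top. It does so consistently only when the subsample is a vanishing fraction of the data, and at that size weak signals are invisible. We show that the *distribution* of these probabilities over a top-$k$ list can be estimated from one data set, even when the ranking uses a fraction $1-o(1)$ of the observations. The ranking is a black box and the law of the data is unknown. We assume only that overlaps between lists concentrate, which we verify for broad classes of marginal and joint rankings. The method intersects lists along a chain of overlapping subsamples and continues the result analytically to independent samples. When a fixed fraction of the data is held in reserve, the Wasserstein error is $O((\log k)^{-1/2})$. This rate is optimal even in the Gaussian sequence model with known noise. If the unimportant variables form large exchangeable groups, the method yields asymptotic false discovery rate control and, under a separation condition, the oracle cutoff. No null distribution, covariate model or gap in the ranking is required.

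**Key words and phrases:** Deconvolution, false discovery rate, replicability, stability selection, subsampling, variable screening.

## 1. Introduction

Let $\mathbf Z_1,\dots,\mathbf Z_n$ be independent observations from an unknown law $P$, each consisting of $p$ covariates and possibly a response. An analyst scores the covariates by some measure of importance and reports the $k$ best. Two questions follow. How much of the list would be found again in a new study of the same size? How much of it is false?

**Definition 1.** Let $\hat\omega_1,\dots,\hat\omega_p$ be measurable, possibly randomized, scores computed from $m$ observations, and let $1\le k<p$. The *top-$k$ list* $\mathcal A$ consists of the indices of the $k$ largest scores computed from $\mathbf Z_1,\dots,\mathbf Z_m$, with random tie-breaking. The *selection probability* of variable $j$ is $\pi_j=\mathbb P(j\in\mathcal A)$.

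The ranking-based variable selection (RBVS) method of Baranowski, Chen and Fryzlewicz (2020) aims to find the important variables from probabilities of this kind alone. It treats a variable as unimportant if it is exchangeable with many others, and so it needs no null distribution. Its consistency is proved when $m/n\to0$ and the important variables are separated from the rest even on such small subsamples. Hall and Miller (2009) also use small resamples, because the ordinary bootstrap can fail for ranks. The reproducibility guarantees of Sun and Melikechi (2026) for bagged selectors are informative when $n/m$ is large. With $m=n/2$, stability selection (Meinshausen and Bühlmann (2010); Shah and Samworth (2013)) bounds the number of errors but does not estimate it.

These results leave open the case in which many effects are a few standard errors in size. The list then mixes true and false variables, and small subsamples erase the difference between them. Existing answers in this regime use more than the ranking. They require a Gaussian model for the scores (Ein-Dor, Zuk and Domany (2006); Vu and Faridani (2026)), actual replicates (Li et al. (2011)), the law of the covariates (Candès et al. (2018)), or sign-symmetric null statistics (Dai et al. (2023)).

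We show that the ranking itself is enough. No individual $\pi_j$ can be estimated consistently when $m$ is comparable to $n$. Nevertheless, the distribution of the $\pi_j$ over the list can be estimated, even when $m/n\to1$ (Theorem 1). For a fixed ratio $m/n\in[1/2,1)$, knowing nothing about the ranking or the data costs nothing in the minimax rate (Theorem 2). Under the RBVS notion of importance, we can then estimate and control the false discovery proportion (Theorem 3).

The argument rests on one observation. The $\ell$th moment of this distribution is the expected overlap of $\ell+1$ independent lists, which appears to require $(\ell+1)m$ observations. Consider instead a chain of samples, each retaining a fraction $z$ of its predecessor. For every ranking, the expected overlap along the chain is a polynomial in $z$ that is bounded by one on the complex unit disc. Its values near $z=1$ need few spare observations, and they determine its value at $z=0$ in a stable way.

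Section 2 presents the method, the results and their relation to earlier work. The proofs are in the Appendix. The paper is theoretical and reports no simulations.

### 1.1. Motivating examples

In both examples $\mathbf Z_i$ is Gaussian with identity covariance, and the scores are based on $m^{-1/2}\sum_{i\le m}Z_{ij}$.

**Example 1** (small subsamples)**.** One tenth of the coordinates have mean $2/\sqrt n$, the others have mean zero, and $k=p/10$. The full-sample list is informative, although a positive fraction of it is false. If $m=o(n)$, every $\pi_j$ tends to $1/10$, so the subsample lists are asymptotically no better than random.

**Example 2** (selection frequencies)**.** Let $m=n/2$ and $k=p/2$. In the first model all means are zero. In the second, the means are $\theta_j/\sqrt m$ with $\theta_j$ drawn once from $N(0,1)$, and the ranking adds fresh $N(0,1)$ noise to each score. As $n,p\to\infty$, the histogram of subsample selection frequencies becomes uniform in both models. Yet $\pi_j=1/2$ in the first model and $\pi_j\approx\Phi(\theta_j/\sqrt2)$ in the second. The histogram cannot distinguish pure noise from a ranking that carries signal.

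## 2. Methodology of Chained Subsampling

### 2.1. Notation

We write $n=(1+\varepsilon)m$ with $0<\varepsilon\le1$. For a probability measure $H$ on $[0,1]$, let $\mu_\ell(H)=\int x^\ell\,dH$. The Wasserstein distance $W_1(H,H')$ is the supremum of $\int f\,d(H-H')$ over $1$-Lipschitz $f$. The closed $h$-neighborhood of a set $E$ is $E^h$. The letters $c$ and $C$ denote positive constants that may change from line to line. Each call to the ranking uses fresh internal randomness.

### 2.2. Definition of the replication profile and the overlap chain

**Definition 2.** The *replication profile* of the list $\mathcal A$, and its expectation, are
$$H_{\mathcal A}=\frac1k\sum_{j\in\mathcal A}\delta_{\pi_j},\qquad H=\frac1k\sum_{j=1}^p\pi_j\,\delta_{\pi_j}.$$

Both are probability measures, since $\sum_j\pi_j=k$. The moment $\mu_\ell(H_{\mathcal A})$ is the expected fraction of the reported list that would reappear in all of $\ell$ independent studies. The stability index of Nogueira, Sechidis and Brown (2018) equals $(\mu_1(H)-k/p)/(1-k/p)$. The number of listed variables with low selection probability, in the sense of Shah and Samworth (2013), is $kH_{\mathcal A}([0,\theta])$.

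**Definition 3.** Fix $\ell\ge1$ and $z\in[0,1]$. A *pattern* $\mathcal P$ is an $\ell\times m$ array of independent indicators, each reading "keep" with probability $z$ and "replace" otherwise. Draw $\mathbf W_0\sim P^m$ independently of $\mathcal P$. For $t=1,\dots,\ell$, obtain $\mathbf W_t$ from $\mathbf W_{t-1}$ by putting fresh observations in the positions marked "replace" in row $t$. With $\mathcal A_t$ the top-$k$ list computed from $\mathbf W_t$, the *chain overlap* is
$$G_\ell(z)=\frac1k\,|\mathcal A_0\cap\mathcal A_1\cap\dots\cap\mathcal A_\ell|.$$
We write $F_\ell(z)=\mathbb E\,G_\ell(z)$ and $\sigma^2_\ell(z)=\mathbb E\operatorname{Var}(G_\ell(z)\mid\mathcal P)$.

### 2.3. Concentration of overlaps for a class of variable rankings

The overlap is an average over $k$ variables, so one expects $\sigma_\ell(z)$ to be small when $k$ is large. This is the only property of the ranking needed to estimate the profile. Either of the following conditions is sufficient.

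**(C1)** The covariates are independent, and $\hat\omega_j$ is an arbitrary function of the observations of covariate $j$.

**(C2)** $P$ satisfies a Poincaré inequality with constant $C_P$. There are $\Lambda\ge1$ and a set $\mathcal G$ with $P^m(\mathcal G)\ge1-\delta$ such that
$$\sum_{j\in J}\{\hat\omega_j(\mathbf w)-\hat\omega_j(\mathbf w')\}^2\le\Lambda^2\|\mathbf w-\mathbf w'\|_F^2\qquad\text{for all }\mathbf w,\mathbf w'\in\mathcal G\text{ and }|J|\le2k.$$
The variables are ranked by $\hat\omega_j+\eta\xi_j$, where $0<\eta\le1$ and the $\xi_j$ are independent standard exponential variables.

**Proposition 1.** *For all $\ell$ and $z$, the following hold.*

*(a) Under* (C1), $\sigma_\ell(z)\le(\ell+1)^{3/2}k^{-1/2}$.

*(b) Under* (C2), $\sigma_\ell(z)\le C(\ell+1)\{(\Lambda^2/(\eta^2k))^{1/6}+\delta^{1/2}\}$*, where $C$ depends only on $C_P$.*

*(c) Let $\mathbf Z=(Y,X_1,\dots,X_p)$ be a centered image of a standard Gaussian vector under a map with bounded Lipschitz constant. Then the requirements of* (C2) *on $P$ and $\hat\omega$ hold with $C_P,\Lambda=O(1)$ and $\delta\le Ce^{-cm}$ for each of the following scores:*

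- *$\sqrt m$ times the absolute sample correlation of $X_j$ with $Y$, if all variances are bounded below, $k\to\infty$ and $k\log p=O(m)$;*
- *$\sqrt m\,|\hat\beta_j|$, if $p=O(m)$ and $\hat\beta$ minimizes $\|\mathbf Y-\mathbf X\beta\|^2/(2m)+\lambda\|\beta\|^2/2+\operatorname{pen}(\beta)$, where $\lambda>0$ is fixed and $\operatorname{pen}\ge0$ is convex and vanishes at zero.*

Part (a) needs no moment assumptions. Part (c) covers correlation screening and the elastic net. It allows any unknown Gaussian covariance with bounded spectrum, and any Lipschitz dependence of $Y$ on the covariates. One may take $\eta=k^{-1/4}$, a vanishing fraction of a standard error. Designs with a few dominant factors are not covered by the proposition.

For other rankings, concentration is equivalent to agreement between two runs on the same data.

**Proposition 2.** *Fix a pattern with at most $\varepsilon m/2$ replacements. Let $G$ and $G'$ be the chain overlaps obtained by feeding it two independent random orderings of $\mathbf Z_1,\dots,\mathbf Z_n$. For every ranking and every $P$,*
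$$\tfrac12\,\mathbb E(G-G')^2\le\operatorname{Var}(G)\le\tfrac2\varepsilon\,\mathbb E(G-G')^2 .$$

This gives a diagnostic rather than a certificate, because the expectation also averages over the data.

### 2.4. Main idea of chained subsampling

For a function $\psi$ of the list with $|\psi|\le1$, let $F_{\ell,\psi}(z)=\mathbb E\{\psi(\mathcal A_0)G_\ell(z)\}$. The choice $\psi\equiv1$ gives $F_\ell$.

**Proposition 3.** *For every ranking and every $P$, the function $F_{\ell,\psi}$ is a polynomial with*
$$\sup_{z\in\mathbb C,\ |z|\le1}|F_{\ell,\psi}(z)|\le1,\qquad F_{\ell,\psi}(0)=\mathbb E\{\psi(\mathcal A)\,\mu_\ell(H_{\mathcal A})\}.$$

The bound does not depend on $m$, $p$, $k$ or $\ell$. This is the reason for arranging the subsamples in a chain: the expected overlap becomes a product of contractions on a single Hilbert space.

A chain with $1-z\le\varepsilon/(4\ell)$ consumes at most $\varepsilon m/4$ spare observations on average, so it can be run on the data. We extrapolate from the $d$ nodes $z_{\ell i}=1-\varepsilon i/(4\ell d)$, $i=1,\dots,d$, with the weights
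$$c_{\ell i}=(1-z_{\ell i}^2)\prod_{j\ne i}\frac{z_{\ell j}(1-z_{\ell i}z_{\ell j})}{z_{\ell j}-z_{\ell i}}.\tag{2.1}$$

### 2.5. The algorithm and its computational cost

**Algorithm 1** (chained subsampling)

**Input:** the data, the ranking, and integers $m,k,d,B$. Set $L=\max\{1,\lfloor\sqrt{\varepsilon d}/4\rfloor\}$.

**Step 1.** For each $\ell\le L$ and $i\le d$, repeat the following $B$ times, independently. Draw a pattern with $z=z_{\ell i}$ and a random ordering of the data. Start from the first $m$ observations, use the next unused observation for each replacement, and record the chain overlap. Record zero if the pattern has more than $\varepsilon m/2$ replacements.

**Step 2.** Let $\bar G_{\ell i}$ be the average of these $B$ values, and set $\hat\mu_\ell=\sum_{i=1}^dc_{\ell i}\bar G_{\ell i}$.

**Step 3.** Return a probability measure $\hat H$ on the multiples of $1/\lceil e^{2L}\rceil$ in $[0,1]$ that minimizes $\max_{1\le\ell\le L}|\mu_\ell(\hat H)-\hat\mu_\ell|$.

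Step 3 is a linear program, and Step 1 calls the ranking $O(Bd^2)$ times. Below we may take $d=\lfloor c\log k\rfloor$ and $B=\lceil e^{4d}\rceil$ for any small $c>0$. The number of calls is then an arbitrarily small power of $k$.

### 2.6. Theoretical results

We use two assumptions.

**(A1)** $\varepsilon m\ge24d$ and $B\ge e^{4d}$.

**(A2)** $\sigma_\ell(z_{\ell i})\le e^{-2d}$ for all $\ell\le L$ and $i\le d$.

**Theorem 1.** *Under* (A1) *and* (A2)*, for both $H^*=H_{\mathcal A}$ and $H^*=H$,*
$$\mathbb E|\hat\mu_\ell-\mu_\ell(H^*)|\le5\exp\Big(-\frac{\varepsilon d}{8\ell}\Big)\quad(1\le\ell\le L),\qquad \mathbb E\,W_1(\hat H,H^*)\le\frac{C}{\sqrt{\varepsilon d}},$$
*where $C$ is an absolute constant.*

Under (C1), and for the rankings in Proposition 1(c) with $\eta=k^{-1/4}$, assumption (A2) holds for large $k$ with $d=\lfloor c\log k\rfloor$. Subject to (A1), there are two consequences.

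- For fixed $\varepsilon$, each moment is estimated at a polynomial rate in $k$, and the whole profile at the rate $(\log k)^{-1/2}$.
- The estimator remains consistent as $\varepsilon\to0$, provided that $\varepsilon\log k\to\infty$. The ranking may therefore use a fraction $1-o(1)$ of the data.

The rate is slow, but it cannot be improved even when the model and the ranking are known.

**Theorem 2.** *Let $p=2k$, $n/2\le m\le n$, $\mathbf Z_i\sim N_p(\theta/\sqrt m,I)$ and $\hat\omega_j=m^{-1/2}\sum_{i\le m}Z_{ij}$. There is an absolute constant $c>0$ such that, for all large $k$,*
$$\inf_{\tilde H}\ \sup_{\theta\in\mathbb R^p}\mathbb E_\theta\,W_1(\tilde H,H)\ge\frac{c}{\sqrt{\log k}},$$
*where the infimum is over all estimators based on $\mathbf Z_1,\dots,\mathbf Z_n$.*

This model satisfies (C1). For fixed $\varepsilon$ and $m\ge\log k$, Algorithm 1 is therefore minimax rate-optimal in it, although the algorithm sees only the sizes of intersections of lists.

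Some assumption like (A2) is necessary. Take two independent Gaussian covariates, make $k$ copies of each, and rank by sample means. Then $H=\pi\delta_\pi+(1-\pi)\delta_{1-\pi}$ with $\pi=\Phi(\theta)$, where $\theta$ is the standardized difference of the two means. The data reveal $\theta$ only up to Gaussian noise of variance $m/n\ge1/2$, so neither $\pi$ nor $H$ can be estimated consistently.

### 2.7. Extension to variable selection

Let $\mathcal S$ be the set of important variables. Following Baranowski, Chen and Fryzlewicz (2020), we allow several groups of unimportant variables, whose effects need not be zero.

**(A3)** Every $a\notin\mathcal S$ belongs to a set of at least $M$ variables outside $\mathcal S$ whose ranks have the same distribution.

This holds if the joint law of the scores is invariant under permutations within each group. Only the lower bound $M$ is supplied by the user. The groups and their rank distributions are unknown.

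Let $\mathcal K$ be a finite set of list sizes. We index the previous objects by $k\in\mathcal K$, and write $\mathrm{FDP}(k)=|\mathcal A^{(k)}\setminus\mathcal S|/k$. A group with selection probability $x$ creates an atom of $H^{(k)}$ at $x$ with mass at least $Mx/k$. With $h=(\varepsilon d)^{-1/6}$, we therefore define
$$\mathcal C_k=\big\{x\in[0,1]:\ \hat H^{(k)}([x-h,x+h])+h\ge Mx/k\big\},\qquad \widehat{\mathrm{FDP}}(k)=\hat H^{(k)}(\mathcal C_k^h)+h.$$
For a level $\alpha$, let $\hat k$ be the largest $k\in\mathcal K$ with $\widehat{\mathrm{FDP}}(k)\le\alpha$, and select $\mathcal A^{(\hat k)}$. If there is no such $k$, select nothing and set $\hat k=0$ and $\mathrm{FDP}(0)=0$.

Let $V_k$ be the fraction of $\mathcal A^{(k)}$ made up of important variables whose selection probability lies within $16h$ of the set $\{0\}\cup\{\pi_a^{(k)}:a\notin\mathcal S\}$.

**Theorem 3.** *Assume* (A1)*,* (A3)*, and* (A2) *for every $k\in\mathcal K$. There is an event of probability at least $1-C|\mathcal K|h$, with $C$ absolute, on which the following hold for all $k\in\mathcal K$.*

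*(a)* $\mathrm{FDP}(k)\le\widehat{\mathrm{FDP}}(k)$.

*(b) If $|\mathcal S|\le M/2$ and $k\le M$, then* $\widehat{\mathrm{FDP}}(k)\le\mathrm{FDP}(k)+V_k+2h$.

*In particular, $\mathbb E\,\mathrm{FDP}(\hat k)\le\alpha+C|\mathcal K|h$. On the same event, $\hat k$ is at least as large as every $k$ covered by (b) that satisfies $\mathrm{FDP}(k)\le\alpha-V_k-2h$.*

If $|\mathcal K|h\to0$, the false discovery rate is controlled asymptotically, with no condition on the strength of the signals. Suppose also that $\max_kV_k\to0$ in probability. This separation condition asks only that most listed important variables have selection probabilities distinct from zero and from those of the unimportant ones. It holds in Example 1 for a fixed set of ratios $k/p$, although no gap condition holds there. Under the conditions of (b), $\widehat{\mathrm{FDP}}$ is then consistent. The selected list contains the list chosen from $\mathcal K$ at level $\alpha-o(1)$ by an oracle who knows $\mathcal S$.

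The conclusions transfer to the list $\mathcal A'$ of size $k$ computed from all $n$ observations. Its false discovery proportion differs from $\mathrm{FDP}(k)$ by at most the observable quantity $|\mathcal A'\setminus\mathcal A^{(k)}|/k$.

### 2.8. Relations to existing methodologies

#### 2.8.1. RBVS and stability selection

Both methods count how often a variable or a set is selected. They do not use the amount of overlap between subsamples, and Example 2 shows what is lost. Theorem 3 keeps the RBVS notion of importance but replaces exact recovery, which is impossible for weak signals, by control of the false discovery rate. It requires long lists, whereas the RBVS theory concerns a bounded number of strong signals. Reading the unimportant variables off the bulk of a distribution is in the spirit of the empirical null of Efron (2004).

#### 2.8.2. Noise stability and extrapolation

For two samples, the expansion of a correlation in powers of $z$ is classical (Hoeffding (1948); Efron and Stein (1981)). It underlies the iterated jackknife (Bousquet and Houdré (2019)) and the study of chaos (Chatterjee (2014)). It concerns only the first moment of $H$, which does not determine the false discovery proportion. The chain provides the remaining moments.

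The operator-product bound in Proposition 3 is a standard device for reversible Markov chains; see, for example, Gillman (1998). The weights (2.1) are the optimal recovery formula for bounded analytic functions (Osipenko (1976)). Polyanskiy, Suresh and Wu (2017) use related complex-analytic arguments for population recovery.

#### 2.8.3. Deconvolution

The passage from moments to Wasserstein distance follows Kong and Valiant (2017). Tian, Kong and Valiant (2017) recover a distribution of success probabilities with error $O(1/t)$ from $t$ independent trials per unit. Here that would require $t$ independent studies. For fixed $\varepsilon$, Theorem 1 attains from one study the accuracy that their bound gives for order $\sqrt{\log k}$ studies. The proof of Theorem 2 adapts the oscillating perturbations of Carroll and Hall (1988) and Fan (1991).

## A. Proofs

### A.1. Proof of Proposition 1

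We condition on the pattern throughout and write $G=G_\ell(z)$.

*(a)* Break ties by independent uniform labels, and attach to each covariate its observations and its labels. This gives $p$ independent objects. Resampling the $j$th object changes each list by at most one swap. It changes no list unless $j$ belongs to some $\mathcal A_t$ before or after the resampling. The Efron–Stein inequality gives
$$\operatorname{Var}(kG)\le(\ell+1)^2\sum_j\mathbb P\Big(j\in\bigcup_t\mathcal A_t\Big)\le(\ell+1)^3k.$$

*(b)* We may assume that $(\ell+1)\delta<1$. Let $\zeta$ collect all the observations and exponential variables used by the chain. The Poincaré inequality tensorizes and holds for the exponential law (Ledoux (2001)). Hence every $\kappa$-Lipschitz function of $\zeta$ has standard deviation at most $C\kappa$. Let $\mathcal G^*$ be the set on which every $\mathbf W_t$ lies in $\mathcal G$. Its probability is at least $1-(\ell+1)\delta$.

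Write $u_j=\hat\omega_j+\eta\xi_j$ and fix $b>0$. Let $N_t(\zeta)$ be the number of members of $\mathcal A_t$ whose score exceeds the $(k+1)$th largest score by less than $b$. Condition on everything except $\xi_j$, and let $v$ be the $k$th largest of the other scores. The exponential tail gives
$$\mathbb P(v<u_j<v+b)\le(b/\eta)\,\mathbb P(u_j>v).$$
Summing over $j$, we obtain $\mathbb E(N_t/k)^2\le\mathbb E N_t/k\le b/\eta$.

Take $\zeta,\zeta'\in\mathcal G^*$ at distance $R$, with lists $\mathcal A_t$ and $\mathcal A_t'$, and let $D=|\mathcal A_t\setminus\mathcal A_t'|$. Under $\zeta$, at least $D-N_t(\zeta)$ members of $\mathcal A_t\setminus\mathcal A'_t$ exceed every score outside $\mathcal A_t$ by at least $b$. Pair them with distinct members of $\mathcal A_t'\setminus\mathcal A_t$. The order of each pair is reversed under $\zeta'$, so the squared changes of its two scores sum to at least $b^2/2$. At most $2k$ indices are involved, and (C2) gives $(D-N_t)b^2/2\le4\Lambda^2R^2$. Since $\min(1,x)\le\sqrt x$, we have $(D-N_t)/k\le3\Lambda R/(b\sqrt k)$. Therefore
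$$G(\zeta)\le G(\zeta')+\sum_tN_t(\zeta)/k+\kappa R,\qquad\kappa=\frac{3(\ell+1)\Lambda}{b\sqrt k}.$$

Define $G^*(\zeta)=\min[1,\inf_{\zeta'\in\mathcal G^*}\{G(\zeta')+\kappa\|\zeta-\zeta'\|\}]$. This function is $\kappa$-Lipschitz, and $0\le G-G^*\le\sum_tN_t/k$ on $\mathcal G^*$. The standard deviation of $G$ is thus at most
$$C\kappa+(\ell+1)\sqrt{b/\eta}+\sqrt{(\ell+1)\delta}.$$
The choice $b=(\Lambda^2\eta/k)^{1/3}$ proves the claim.

*(c)* The law $P$ inherits a Poincaré inequality and a bounded sub-Gaussian norm from the Gaussian law. We use the standard bounds for sub-Gaussian random matrices (Vershynin (2018, Chap. 4)).

In the first case, these bounds and a union bound show that the following hold with probability at least $1-Ce^{-cm}$. All centered columns have norm at least $c\sqrt m$, and $\|\mathbf X_J\|_{\rm op}\le C\sqrt m$ for all $|J|\le2k$. Let tildes denote centered columns scaled to unit norm. On this set, $\|\tilde{\mathbf X}_J\|_{\rm op}\le C$, and each normalized column is a $C/\sqrt m$-Lipschitz function of the raw column. Hence $\sqrt m\,\tilde{\mathbf X}_J^\top\tilde{\mathbf Y}$ is $C$-Lipschitz there.

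In the second case, let $\mathcal G$ be the set on which $\|\mathbf X\|_{\rm op}$ and $\|\mathbf Y\|$ are at most $C\sqrt m$. Comparison with $\beta=0$ gives $\|\hat\beta\|\le C$ on $\mathcal G$. For two data sets in $\mathcal G$, strong convexity gives
$$\lambda\|\hat\beta-\hat\beta'\|\le\frac1m\big\|\mathbf X^\top(\mathbf X\hat\beta'-\mathbf Y)-\mathbf X'^\top(\mathbf X'\hat\beta'-\mathbf Y')\big\|\le\frac{C}{\sqrt m}\|\mathbf w-\mathbf w'\|_F.\qquad\square$$

### A.2. Proofs of Propositions 2 and 3

*Proof of Proposition 2.* The chain uses $n'\le m+\varepsilon m/2$ observations. The conditional mean of $G$ given the data is a $U$-statistic of order $n'$, so its variance is at most $(n'/n)\operatorname{Var}(G)$ (Hoeffding (1948)). The expected conditional variance equals $\frac12\mathbb E(G-G')^2$. It therefore lies between $(1-n'/n)\operatorname{Var}(G)$ and $\operatorname{Var}(G)$. Finally, $1-n'/n\ge\varepsilon/4$. $\square$

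*Proof of Proposition 3.* Let $E_i$ be the operator on complex $L^2(P^m)$ that integrates out the $i$th observation. The transition operator of the chain $(\mathbf W_t)$ is
$$T_z=\prod_{i=1}^m\{E_i+z(I-E_i)\}=\sum_{U\subset\{1,\dots,m\}}z^{|U|}\Pi_U,\qquad\Pi_U=\prod_{i\in U}(I-E_i)\prod_{i\notin U}E_i .$$
The $\Pi_U$ are mutually orthogonal projections that sum to the identity. Hence $\|T_z\|\le1$ for all complex $z$ with $|z|\le1$, and $T_0$ is the expectation operator.

Averaging over the internal randomness of the ranking, define
$$f_j(\mathbf w)=\mathbb P(j\in\mathcal A_0\mid\mathbf W_0=\mathbf w),\qquad g_j(\mathbf w)=\mathbb E\{\psi(\mathcal A_0)\mathbf 1_{j\in\mathcal A_0}\mid\mathbf W_0=\mathbf w\}.$$
Then $|g_j|\le f_j\le1$ and $\mathbb Ef_j=\pi_j$. Let $D_j$ denote multiplication by $f_j$, which is also a contraction. By the Markov property, for $z\in[0,1]$,
$$F_{\ell,\psi}(z)=\frac1k\sum_{j=1}^p\int g_j\,(T_zD_j)^{\ell-1}T_zf_j\;dP^m .$$
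The right side is a polynomial in $z$. For $|z|\le1$, its modulus is at most
$$\frac1k\sum_j\|g_j\|_2\|f_j\|_2\le\frac1k\sum_j\pi_j=1.$$
At $z=0$ it equals $k^{-1}\sum_j\pi_j^\ell\,\mathbb Eg_j=\mathbb E\{\psi(\mathcal A)\mu_\ell(H_{\mathcal A})\}$. $\square$

### A.3. Auxiliary lemmas and proof of Theorem 1

#### A.3.1. Auxiliary lemmas

**Lemma 1.** *The weights* (2.1) *satisfy $\sum_i|c_{\ell i}|\le6^d$. For every polynomial $F$ bounded by one on the unit disc,*
$$\Big|F(0)-\sum_{i=1}^dc_{\ell i}F(z_{\ell i})\Big|\le e^{-\varepsilon d/(8\ell)}.$$

*Proof.* Drop the index $\ell$ and put $\tau=\varepsilon/(4\ell)$, so that $z_i=1-\tau i/d$. The Blaschke product $Q(z)=\prod_i(z-z_i)/(1-z_iz)$ has modulus one on the unit circle, and (2.1) reads $c_i=-Q(0)/\{z_iQ'(z_i)\}$. By the residue theorem,
$$F(0)-\sum_ic_iF(z_i)=\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{Q(0)F(z)}{zQ(z)}\,dz .$$
The modulus of the right side is at most $|Q(0)|=\prod_iz_i\le e^{-\tau d/2}$.

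Next, $1-z_iz_j\le\tau(i+j)/d$ and $|z_i-z_j|=\tau|i-j|/d$. Hence
$$|c_i|\le\prod_{j\ne i}\frac{i+j}{|i-j|}=\frac12\binom{d+i}{i}\binom di\le2^{d+i}\binom di .$$
Summing over $i$ gives at most $6^d$. $\square$

**Lemma 2** (cf. Kong and Valiant (2017))**.** *For probability measures $H_1,H_2$ on $[0,1]$ and $L\ge1$,*
$$W_1(H_1,H_2)\le C/L+C\,3^L\max_{1\le\ell\le L}|\mu_\ell(H_1)-\mu_\ell(H_2)|.$$

*Proof.* Let $f$ be $1$-Lipschitz with $f(0)=0$, and extend it evenly to $[-1,1]$. Jackson's theorem gives a polynomial of degree at most $L$ that is uniformly within $C/L$ of $f$. This polynomial is bounded by a constant, and hence so are its Chebyshev coefficients. By the three-term recurrence, the absolute monomial coefficients of the $\ell$th Chebyshev polynomial sum to at most $3^\ell$. Those of the approximating polynomial therefore sum to at most $C3^L$. Integrating against $H_1-H_2$ proves the claim. $\square$

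#### A.3.2. Proof of Theorem 1

Fix $\ell\le L$. We compare both the estimator and its target with the deterministic number $\mu^\circ=\sum_ic_{\ell i}F_\ell(z_{\ell i})$.

*The estimator.* The number of replacements is binomial with mean at most $\varepsilon m/4$. By Chernoff's bound and (A1), it exceeds $\varepsilon m/2$ with probability at most $e^{-\varepsilon m/12}\le e^{-2d}$. For the analysis, complete any such chain using additional independent observations. This changes $\bar G_{\ell i}$ by at most $e^{-2d}$ in $L^1$, and gives each of the $B$ overlaps the law in Definition 3.

Decompose each overlap as
$$G-F_\ell=\{G-\mathbb E(G\mid\mathcal P)\}+\{\mathbb E(G\mid\mathcal P)-F_\ell\}.$$
By (A2), each first term has $L^1$ norm at most $e^{-2d}$, and so does their average. The second terms depend only on the patterns, so they are independent, centered and bounded by one. Their average has $L^1$ norm at most $B^{-1/2}\le e^{-2d}$. Thus $\mathbb E|\bar G_{\ell i}-F_\ell(z_{\ell i})|\le3e^{-2d}$, and Lemma 1 gives
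$$\mathbb E|\hat\mu_\ell-\mu^\circ|\le3\cdot6^de^{-2d}.\tag{A.1}$$

*The target.* The pattern is independent of $\mathcal A_0$. At each node $z$, and for any $|\psi|\le1$, we therefore have
$$|F_{\ell,\psi}(z)-F_\ell(z)\,\mathbb E\psi(\mathcal A)|=\big|\mathbb E[\psi(\mathcal A_0)\{G-\mathbb E(G\mid\mathcal P)\}]\big|\le e^{-2d}.$$
Proposition 3 and Lemma 1, applied to $F_{\ell,\psi}$, now give
$$\big|\mathbb E[\psi(\mathcal A)\{\mu_\ell(H_{\mathcal A})-\mu^\circ\}]\big|\le e^{-\varepsilon d/(8\ell)}+6^de^{-2d}.$$
Taking $\psi(\mathcal A)$ to be the sign of $\mu_\ell(H_{\mathcal A})-\mu^\circ$ yields
$$\mathbb E|\mu_\ell(H_{\mathcal A})-\mu^\circ|\le e^{-\varepsilon d/(8\ell)}+6^de^{-2d}.\tag{A.2}$$
Taking $\psi\equiv1$ yields the same bound for $|\mu_\ell(H)-\mu^\circ|$. Since $6^de^{-2d}\le e^{-d/5}\le e^{-\varepsilon d/(8\ell)}$, (A.1) and (A.2) prove the first claim.

*The profile.* The second claim is trivial if $\varepsilon d<16$. Otherwise $\varepsilon d\ge16L^2$, so each moment error has expectation at most $5e^{-2L}$. Rounding $H^*$ to the grid of Step 3 changes each of its first $L$ moments by at most $Le^{-2L}$. By the definition of $\hat H$,
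$$\mathbb E\max_{\ell\le L}|\mu_\ell(\hat H)-\mu_\ell(H^*)|\le2\sum_{\ell=1}^L\mathbb E|\hat\mu_\ell-\mu_\ell(H^*)|+Le^{-2L}\le11Le^{-2L}.$$
Lemma 2 gives $\mathbb EW_1(\hat H,H^*)\le C/L+CL(3/e^2)^L\le C'/L$. Finally, $L\ge\sqrt{\varepsilon d}/8$. $\square$

### A.4. Proof of Theorem 2

Put $u=\sqrt{12\log p}$. Consider the two priors under which the $\theta_j$ are independent with density
$$q_0(t)=\phi(t)\qquad\text{or}\qquad q_1(t)=\phi(t)\,\frac{1+\cos ut}{1+e^{-u^2/2}},$$
where $\phi$ is the standard normal density.

*The priors cannot be distinguished.* The statistics $U_j=\sqrt m\,n^{-1}\sum_{i\le n}Z_{ij}\sim N(\theta_j,m/n)$ are sufficient. Under $q_0$, the posterior of $\theta_j$ is normal with variance at least $1/3$, so $|\mathbb E_{q_0}(\cos u\theta_j\mid U_j)|\le e^{-u^2/6}$. The ratio of the two marginal densities of $U_j$ is
$$\frac{1+\mathbb E_{q_0}(\cos u\theta_j\mid U_j)}{1+e^{-u^2/2}},$$
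which is within $2e^{-u^2/6}$ of one. The two laws of the data are therefore within $pe^{-u^2/6}=1/p$ in total variation.

*The profiles are separated.* The sets $\mathcal A$ and $\{j:\hat\omega_j>0\}$ are nested. Hence
$$\sum_j|\pi_j-\Phi(\theta_j)|\le\mathbb E_\theta\big|k-|\{j:\hat\omega_j>0\}|\big|.$$
Both priors are symmetric, so under either one the number of positive scores is $\mathrm{Bin}(p,1/2)$. The right side thus has prior mean at most $\sqrt p/2$.

Fix a smooth, nonzero function $\chi\ge0$ supported in $[-1,1]$. Define $f$ on $[0,1]$ by $f(0)=f(1)=0$ and
$$\Phi(t)f(\Phi(t))=u^{-1}\chi(t)\cos ut.$$
Both $f(x)$ and $xf(x)$ are $C$-Lipschitz, uniformly in $u\ge1$. Under $q_b$, for $b=0,1$, the preceding bound and Chebyshev's inequality give
$$\int f\,dH=\frac2p\sum_j\pi_jf(\pi_j)=a_b+O_{\mathbb P}(p^{-1/2}),\qquad a_b=\frac2u\int\chi(t)\cos(ut)\,q_b(t)\,dt .$$
By the Riemann–Lebesgue lemma, $ua_0\to0$ and $ua_1\to\int\chi\phi>0$. Hence $|a_1-a_0|\ge c/u$ for large $k$.

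Let $\tilde H$ be any estimator. By the total variation bound, there is a $b$ such that $|\int f\,d\tilde H-a_b|\ge c/(2u)$ with probability at least $1/3$ under $q_b$. Since $p^{-1/2}=o(1/u)$, it follows that $W_1(\tilde H,H)\ge c'/u$ with probability at least $1/4$ under that prior. The maximum risk is at least the Bayes risk, which proves the theorem. $\square$

### A.5. Proof of Theorem 3

Note that $(\varepsilon d)^{-1/2}=h^3$. By Theorem 1 and Markov's inequality, with probability at least $1-C|\mathcal K|h$, both $W_1(\hat H,H)$ and $W_1(\hat H,H_{\mathcal A})$ are at most $h^2$ for every $k\in\mathcal K$. We work on this event and suppress $k$.

If $W_1(H_1,H_2)\le h^2$, an optimal coupling moves mass at most $h$ by a distance greater than $h$. Thus, for every Borel set $E$,
$$H_1(E)\le H_2(E^h)+h.\tag{A.3}$$

*(a)* Let $a\notin\mathcal S$. By (A3) and (A.3),
$$M\pi_a/k\le H(\{\pi_a\})\le\hat H([\pi_a-h,\pi_a+h])+h,$$
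so $\pi_a\in\mathcal C$. Therefore
$$\mathrm{FDP}\le H_{\mathcal A}(\mathcal C)\le\hat H(\mathcal C^h)+h=\widehat{\mathrm{FDP}}.$$

*(b)* By (A.3), $\widehat{\mathrm{FDP}}\le H_{\mathcal A}(\mathcal C^{2h})+2h$. Take $y\in\mathcal C^{2h}$ with $y>16h$. The set $\mathcal C$ is closed, so there is an $x\in\mathcal C$ with $|x-y|\le2h$. Let $N$ be the number of variables with $|\pi_j-y|\le4h$. Then
$$\frac{M(y-2h)}k\le\hat H([x-h,x+h])+h\le H([y-4h,y+4h])+2h\le\frac{N(y+4h)}k+2h .$$
Since $k\le M$, this gives
$$N\ge M\,\frac{y-4h}{y+4h}>\frac{3M}5>|\mathcal S|.$$
Hence some $a\notin\mathcal S$ has $|\pi_a-y|\le4h$. It follows that every listed important variable with $\pi_j\in\mathcal C^{2h}$ is counted in $V_k$. Thus $H_{\mathcal A}(\mathcal C^{2h})\le\mathrm{FDP}+V_k$, which proves (b).

The remaining claims follow from (a), (b), the definition of $\hat k$ and the bound $\mathrm{FDP}\le1$. $\square$

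## References

Baranowski, R., Chen, Y. and Fryzlewicz, P. (2020). Ranking-based variable selection for high-dimensional data. *Statist. Sinica* **30**, 1485–1516.

Bousquet, O. and Houdré, C. (2019). Iterated jackknives and two-sided variance inequalities. In *High Dimensional Probability VIII*. Birkhäuser.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. Ser. B* **80**, 551–577.

Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83**, 1184–1186.

Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

Dai, C., Lin, B., Xing, X. and Liu, J. S. (2023). False discovery rate control via data splitting. *J. Amer. Statist. Assoc.* **118**, 2503–2520.

Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. *J. Amer. Statist. Assoc.* **99**, 96–104.

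Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9**, 586–596.

Ein-Dor, L., Zuk, O. and Domany, E. (2006). Thousands of samples are needed to generate a robust gene list for predicting outcome in cancer. *Proc. Natl. Acad. Sci. USA* **103**, 5923–5928.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257–1272.

Gillman, D. (1998). A Chernoff bound for random walks on expander graphs. *SIAM J. Comput.* **27**, 1203–1220.

Hall, P. and Miller, H. (2009). Using the bootstrap to quantify the authority of an empirical ranking. *Ann. Statist.* **37**, 3929–3959.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45**, 2218–2247.

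Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Li, Q., Brown, J. B., Huang, H. and Bickel, P. J. (2011). Measuring reproducibility of high-throughput experiments. *Ann. Appl. Stat.* **5**, 1752–1779.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. Ser. B* **72**, 417–473.

Nogueira, S., Sechidis, K. and Brown, G. (2018). On the stability of feature selection algorithms. *J. Mach. Learn. Res.* **18**(174), 1–54.

Osipenko, K. Yu. (1976). Best approximation of analytic functions from information about their values at a finite number of points. *Math. Notes* **19**, 17–23.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. In *Proceedings of the 30th Conference on Learning Theory*.

Shah, R. D. and Samworth, R. J. (2013). Variable selection with error control: another look at stability selection. *J. R. Stat. Soc. Ser. B* **75**, 55–80.

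Sun, Q. and Melikechi, O. (2026). Reproducibility in feature selection: fundamental limits and how bagging helps. arXiv:2612.31638.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. In *Advances in Neural Information Processing Systems* **30**.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vu, P. and Faridani, S. (2026). How replicable are statistically significant findings? arXiv:2608.23257.
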